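\documentclass[10pt,reqno]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}
\def\cR{\mathcal{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\bw}{bw}
\DeclareMathOperator{\spn}{span}

\title{The Closure of Shallow Neural Networks of Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The functions computed by shallow neural networks of a fixed width do not form a closed set, so a training loss may approach its infimum only as the parameters diverge. Many limit functions have been exhibited, but the closure has been described only in special cases. We determine it, in the uniform norm and in $L^p$, for every width and input dimension and with no constraint on the parameters, in two classical models. For sums of $r$ ridge functions with variable directions and profiles, we characterize the closure by linear differential equations of order at most $r$ and solve these equations explicitly. For logistic or $\tanh$ networks, every limit splits uniquely into polynomially gated neurons, step functions and an exponential polynomial, and the widths required by these parts add up exactly. Best approximations in $L^p$, $1<p<\infty$, exist in both closures.
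\end{abstract}

\maketitle

\section{Introduction}

Shallow neural networks (NNs) with a continuous non-polynomial activation approximate every continuous function as the width grows \cite{LLPS}. During training, however, the width is fixed, and the resulting set of functions is usually not closed. Girosi and Poggio \cite{GP} observed this for sigmoidal NNs. Petersen, Raslan and Voigtlaender \cite{PRV} proved it for a large class of activations, and Mahan, King and Cloninger \cite{MKC} treated Sobolev norms. As a result, optimal parameters need not exist \cite{LMQ}. Martinelli et al.\ \cite{Mar} found that gradient methods do follow paths on which two neurons merge, their output weights diverge, and the NN tends to a gated linear unit. It is thus a basic question which functions can be approximated to arbitrary accuracy by $r$ neurons.

For a fixed activation, the answer is known in a few cases. Heaviside NNs form a closed set in $L^p$ \cite{KKV}. Shallow ReLU NNs form a closed set in the uniform norm \cite{PRV}, and Dereich, Jentzen and Kassing \cite{DJK} described their discontinuous limits. Limits of exponential sums in one variable are classical \cite{Braess}. For the logistic activation, Gori, Scarselli and Tsoi \cite{GST} gave a list of limit functions, including products of polynomials and exponentials, and proved that it is complete for a restricted class of NNs.

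If each neuron has its own trainable activation, one obtains sums of $r$ ridge functions, the model of projection pursuit regression \cite{FS}. Diaconis and Shahshahani \cite{DS} characterized sums with prescribed directions by differential equations, and closedness for prescribed directions has been studied at length \cite{Pinkus,Ism}. For variable directions, what is known about the closure does not, as far as we are aware, go beyond the plane and the case of two directions.

Two obstacles stand in the way of a general description. First, in higher dimensions many neurons can merge at different rates along different curves, and distinct directions can become linearly dependent. Second, the output weights are unbounded. They can magnify any term in the expansion of a neuron, however small, and such terms may cancel between neurons whose parameters are far apart.

In this work, we determine the closure in both models, for all widths and dimensions; see Theorems \ref{T:ridge} and \ref{T:logistic}. The description uses the $g$-polynomials of Definition \ref{D:gpoly} and the collision spaces of Definition \ref{D:collision}. For ridge sums, an elimination argument turns the limiting differential equations into a first order system, which we integrate. For logistic NNs, we divide the neurons into groups, find the leading term of each group uniformly in the output weights, and show that the leading terms cannot cancel. The numbers of neurons in these results are determined by finite-dimensional semialgebraic conditions. To our knowledge, neither closure was previously known in this generality.

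Section \ref{S:main} states the main results. Sections \ref{S:ridge} and \ref{S:logistic} develop the tools for ridge sums and logistic NNs, respectively, and Section \ref{S:disc} lists some remaining questions. The proofs are in the appendices. We write $[n]=\{1,\ldots,n\}$.

\section{Limits of networks of fixed width}\label{S:main}

In this section, we introduce the objects that describe the limits, illustrate how they arise, and state the main results.

\subsection{Preliminary}

Let $\Omega\subset\R^d$ be nonempty, bounded, open and convex. Closures are taken in a space $X$, which is $C(\overline\Omega)$ or $L^p(\Omega)$ with $1\le p<\infty$. Throughout, $\sigma(t)=1/(1+e^{-t})$. The two models are
\begin{align*}
\cR_r&=\Big\{\sum_{i=1}^r g_i(a_i\cdot x):\ a_i\in\R^d,\ g_i\in C(\R)\Big\},\\
\cN_r&=\Big\{c_0+\sum_{i=1}^r c_i\sigma(w_i\cdot x+b_i):\ w_i\in\R^d,\ b_i,c_i\in\R\Big\}.
\end{align*}
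The activation $\tanh$ gives the same set $\cN_r$. We call $w_i$ the \emph{inner weights}. The \emph{border width} $\bw(F)$ is the least $r\ge0$ with $F\in\overline{\cN_r}$, or $\infty$ if there is none. A parameter $\theta=(w,b)$ is \emph{positive} if $w\ne0$ and the first nonzero entry of $w$ is positive. Since $\sigma(-t)=1-\sigma(t)$, the sign of any $\theta_i$ can be reversed by changing $c_i$ and $c_0$.

For a polynomial $P$, let $P^{[n]}$ be its homogeneous part of degree $n$, and $\|P\|$ the largest modulus of its coefficients. A \emph{form} is a homogeneous polynomial. An \emph{exponential polynomial} is a finite sum $\sum_\xi Q_\xi(x)e^{\xi\cdot x}$ with distinct $\xi\in\R^d$ and polynomials $Q_\xi$. It vanishes only if all $Q_\xi$ do. Limits of finite-dimensional spaces are taken in a Grassmannian.

\begin{definition}\label{D:gpoly}
Let $a\ne0$, and let $g$ be a function or distribution of one variable. The \textbf{$g$-polynomial} with symbol $P$ and direction $a$ is
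\[
P[g;a](x)=P(\partial_a)\,g(a\cdot x)=\sum_{n}P^{[n]}(x)\,g^{(n)}(a\cdot x).
\]
For a symbol $P$ in $d+1$ variables and $\theta=(w,b)$, we put
\[
S_{P,\theta}(x)=P(\partial_\theta)\,\sigma(w\cdot x+b)=\sum_nP^{[n]}(x,1)\,\sigma^{(n)}(w\cdot x+b).
\]
\end{definition}

These are instances of the $\sigma$-polynomials of Jin and Wu \cite{JW}, with the roles of weights and inputs exchanged. The next definition measures how many neurons a symbol requires. Let $T_m(t)=\sum_{n<m}t^n/n!$.

\begin{definition}\label{D:collision}
An $m$-dimensional space $V$ of polynomials is a \textbf{collision space} if
\[
V=\lim_{k\to\infty}\spn\{T_m(u_{ik}\cdot z):i\in[m]\}
\]
for some points $u_{1k},\ldots,u_{mk}$ that are distinct for each $k$ and tend to $0$. The \textbf{length} $\len(P)$ of $P\neq0$ is the least dimension of a collision space containing $P$, and $\len(0)=0$.
\end{definition}

By Lemma \ref{L:collision} below and the compactness of Grassmannians, $\len(P)\le m$ if and only if
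\begin{equation}\label{E:len}
P=\lim_{k\to\infty}\sum_{i=1}^mc_{ik}T_m(u_{ik}\cdot z)\quad\text{for some }c_{ik}\in\R\text{ and }u_{ik}\to0.
\end{equation}
This is a semialgebraic condition on $P$. Finite difference formulas show that every $P$ has finite length. In one variable, $\len(P)=\deg P+1$.

\begin{definition}\label{D:deg}
A \textbf{degeneration of size $r$} is a sequence of sets $\cA_k=\{a_{1k},\ldots,a_{rk}\}$ of $r$ distinct points, lying in a fixed affine hyperplane of $\R^d$ that misses the origin, with the following properties.
\begin{itemize}
\item[(i)] Each $a_{ik}$ converges. The distinct limits $a_1,\ldots,a_J$ have multiplicities $m_1,\ldots,m_J$.
\item[(ii)] The points that tend to $a_j$, translated by $-a_j$, define a collision space $V_j$ of dimension $m_j$.
\item[(iii)] For $0\le n\le r$, the spaces $\spn\{(a\cdot x)^n:a\in\cA_k\}$ converge to a space $Z_n$.
\end{itemize}
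We denote by $Z_n^\perp$ the space of forms $q$ of degree $n$ with $q(\partial)Z_n=0$.
\end{definition}

\subsection{Mechanisms of non-closedness}

When two directions merge, a gated neuron appears: for smooth $g$,
\[
\varepsilon^{-1}\big(g((a+\varepsilon v)\cdot x)-g(a\cdot x)\big)\to(v\cdot x)\,g'(a\cdot x).
\]
With more neurons the gates become coupled. For example, the directions $(1,i\varepsilon,i^2\varepsilon^2)$, $i=0,1,2$, have the collision space $\spn\{1,x_2,x_3+x_2^2/2\}$ and produce
\[
g_1(x_1)+x_2g_2'(x_1)+x_3g_3'(x_1)+\tfrac12x_2^2g_3''(x_1).
\]
New limits also arise when no directions merge. The identity $x_3=\varepsilon^{-1}((x_1+x_2+\varepsilon x_3)-x_1-x_2)$ shows that $g_1(x_1)+g_2(x_2)+g_3(x_1+x_2)+x_3$ belongs to $\overline{\cR_3}$.

Logistic neurons can degenerate in three further ways. Large inner weights give step functions, small inner weights give polynomials, and large biases give exponentials. These effects interact. From $\sigma(t)=e^t-e^{2t}+O(e^{3t})$ as $t\to-\infty$, we obtain
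\begin{equation}\label{E:resonance}
\varepsilon^{-2}\sigma\big((1+\varepsilon)x+\log\varepsilon\big)-\tfrac12\varepsilon^{-2}\sigma\big(x+\log(2\varepsilon)\big)\to xe^x+e^{2x}.
\end{equation}

\subsection{Main results}

The first theorem treats trainable activations. Derivatives are understood in the sense of distributions.

\begin{theorem}\label{T:ridge}
Let $d\ge2$, $r\ge1$ and $F\in X$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $F\in\overline{\cR_r}$.
\item[(ii)] For some degeneration of size $r$, we have $q(\partial)F=0$ in $\Omega$ for all $q\in Z_n^\perp$ and $n\le r$.
\item[(iii)] For some degeneration of size $r$, and bases $P_{j1},\ldots,P_{jm_j}$ of its collision spaces $V_j$,
\begin{equation}\label{E:ridge}
F=Q+\sum_{j=1}^J\sum_{l=1}^{m_j}P_{jl}[g_{jl};a_j]\quad\text{in }\Omega.
\end{equation}
Here $Q$ is a polynomial of degree at most $r-2$ with $Q^{[n]}\in Z_n$ for all $n\le r-2$. The profile $g_{jl}$ is a function on the interval $a_j\cdot\Omega$, continuous if $X=C(\overline\Omega)$ and locally in $L^p$ if $X=L^p(\Omega)$.
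\end{itemize}
Statements {\rm(ii)} and {\rm(iii)} hold for the same degenerations.
\end{theorem}

Thus a limit still involves $r$ profiles, and the additional polynomial has degree at most $r-2$. This bound is sharp for all $d,r\ge3$; see Remark \ref{R:sharp}. Theorem \ref{T:ridge} constrains the limits of width $r$ NNs for every continuous activation. It gives their closure exactly whenever the translates of the activation are dense in $C(\R)$, since one neuron then approximates any ridge function. The second theorem treats the logistic activation.

\begin{theorem}\label{T:logistic}
Let $d\ge1$ and $F\in X$. Then $\bw(F)<\infty$ if and only if
\begin{equation}\label{E:logistic}
F=\sum_{j=1}^JS_{P_j,\theta_j}+\sum_{l=1}^h\gamma_l\one_{\{\ell_l>0\}}+E\quad\text{a.e. in }\Omega,
\end{equation}
where the $\theta_j$ are distinct and positive, $P_j\ne0$, $\gamma_l\ne0$, the $\ell_l$ are affine functions with positive parameters whose zero sets are distinct and meet $\Omega$, and $E$ is an exponential polynomial. The summands are uniquely determined by $F$, and
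\begin{equation}\label{E:additive}
\bw(F)=\sum_{j=1}^J\len(P_j)+h+\bw(E).
\end{equation}
This number is the same for all spaces $X$ that contain $F$. If $F$ is continuous, then $h=0$.
\end{theorem}

Hence $\overline{\cN_r}$ consists of the functions \eqref{E:logistic} in $X$ for which \eqref{E:additive} is at most $r$. The lengths are determined by \eqref{E:len}, and $\bw(E)$ by the finite test in Proposition \ref{P:test}. In particular, every continuous limit is real analytic, even when the inner weights diverge.

\begin{corollary}\label{C:best}
Let $X=L^p(\Omega)$ and $f\in X$. Then $f$ has a nearest point in $\overline{\cN_r}$. If $p>1$ and $d\ge2$, it also has a nearest point in $\overline{\cR_r}$.
\end{corollary}

\subsection{Comparison with border rank and interpolation}

Limits of ideals of $r$ points, taken degree by degree, are the basis of the border apolarity of Buczy\'nska and Buczy\'nski \cite{BB}. The equivalence of (i) and (ii) in Theorem \ref{T:ridge} is the counterpart of their method for arbitrary functions. For a form $F$, the argument for (i)$\Rightarrow$(ii), applied in degree $\deg F$, shows that the least $r$ with $F\in\overline{\cR_r}$ is the real border Waring rank of $F$. Thus any description of the closure has to contain a finite-dimensional problem of this type.

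Collision spaces describe limits of Lagrange interpolation \cite{deBoor}. They are closed under differentiation, but in several variables not every such space occurs; see \cite{Shek}. For $d=2$ the directions move on a line, and the only collision space of dimension $m$ is that of the polynomials of degree less than $m$. Each cluster in \eqref{E:ridge} then takes the planar form $\sum_{n<m}(v\cdot x)^nh_n(a\cdot x)$, with uncoupled profiles.

Compared with \cite{GST}, Theorem \ref{T:logistic} proves completeness for all shallow logistic NNs, covers the $L^p$ norms, and gives the exact count \eqref{E:additive}.

\section{Closure for trainable activations}\label{S:ridge}

In this section, we give the two lemmas behind Theorem \ref{T:ridge}. The proofs are in Appendix \ref{A:ridge}. The first lemma shows that $m$ nearby atoms act like a differential operator, with a relative error that does not depend on their coefficients.

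\begin{lemma}\label{L:collision}
Let $\mu=\sum_{i=1}^mc_i\delta_{u_i}$ with $u_i\in\R^n$ and $|u_i|\le\varepsilon\le1$, and put $P_\mu(z)=\sum_ic_iT_m(u_i\cdot z)$. Then for smooth $\varphi$,
\[
|\mu(\varphi)-P_\mu(\partial)\varphi(0)|\le C_{m,n}\,\varepsilon\,\|P_\mu\|\,\|\varphi\|_{C^{mn}([-1,1]^n)}.
\]
In particular, $P_\mu=0$ only if $\mu=0$.
\end{lemma}

Now fix a degeneration of size $r$. Let $\Lambda_j$ be the space of functionals $\varphi\mapsto P(\partial)\varphi(a_j)$ with $P\in V_j$, and let $\Lambda=\bigoplus_j\Lambda_j$, so that $\dim\Lambda=r$. If $\lambda\in\Lambda_j$ has the symbol $P$, we write $\lambda[g]=P[g;a_j]$. A polynomial $q$ acts on functionals by $(q\lambda)(\varphi)=\lambda(q\varphi)$.

\begin{lemma}\label{L:elim}
The space $\Lambda$ has the following properties.
\begin{itemize}
\item[(a)] Each $\lambda\in\Lambda_j$ is a limit of measures on $\cA_k$, uniformly on bounded subsets of $C^\infty(\R^d)$. Moreover, $q\Lambda_j\subset\Lambda_j$ for every polynomial $q$, and $q\Lambda=0$ for $q\in Z_n^\perp$.
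\item[(b)] If $q$ is a form of degree $n$ and $\lambda\in\Lambda_j$, then $q(\partial)\lambda[g]=(q\lambda)[g^{(n)}]$.
\item[(c)] Let $n\in\{r-1,r\}$. No nonzero $\lambda\in\Lambda$ annihilates all forms of degree $n$. A form $q$ of degree $n$ lies in $Z_n^\perp$ if and only if $\lambda(q)=0$ for all $\lambda\in\Lambda$.
\end{itemize}
\end{lemma}

Jin and Wu \cite{JW} prove the independence of $\sigma$-polynomials by differentiating until all directions but one disappear, while following a term of maximal order. Part (c) performs this elimination on the symbols and shows that $r-1$ derivatives suffice.

\begin{remark}\label{R:sharp}
The degree $r-2$ in \eqref{E:ridge} cannot be lowered when $d,r\ge3$. Take pairwise non-parallel $v_1,\ldots,v_r\in\spn\{e_1,e_2\}$. By a dimension count, $\sum_ic_i(v_i\cdot x)^{r-2}=0$ for some $c\ne0$, say with $c_1=1$. Replacing $v_1$ by $v_1+\varepsilon e_3$ in this sum and dividing by $(r-2)\varepsilon$, we see that
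\[
F=\sum_{i=1}^re^{v_i\cdot x}+x_3(v_1\cdot x)^{r-3}\in\overline{\cR_r}.
\]
In any representation \eqref{E:ridge} of $F$, statement (ii) forces every $q\in Z_r^\perp$ to vanish at all $v_i$. Hence $Z_r=\spn\{(v_i\cdot x)^r\}$, and $Z_r^\perp$ contains all multiples of the coordinate $\xi_3$ of degree $r$. By Lemma \ref{L:elim}, $\xi_3\Lambda=0$ and the $g$-polynomials do not depend on $x_3$. Thus $\partial_3Q=(v_1\cdot x)^{r-3}$.
\end{remark}

\section{Closure for the logistic activation}\label{S:logistic}

In this section, we study sequences in $\cN_r$. The proofs are in Appendix \ref{A:logistic}. We pass to subsequences without changing notation, and omit terms that vanish identically along the subsequence. In an expression $M_k(\Gamma+o(1))$, the \emph{amplitude} $M_k$ is a positive number and the error tends to zero locally uniformly.

\subsection{Two preliminary estimates}

The first lemma bounds a function by finitely many of its derivatives at one point, uniformly in the output weights. It is a version for modules of the ascending chain argument of Novikov and Yakovenko \cite{NY}. Put $\|f\|_N=\max_{|\beta|\le N}|\partial^\beta f(0)|$.

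\begin{lemma}\label{L:jet}
Let $D_1,\ldots,D_n$ be derivations of $\R[\zeta_1,\ldots,\zeta_m]$, and let $G_1,\ldots,G_r$ belong to this ring. There is an integer $N$ with the following property. Let $K\subset\R^n$ be compact and convex with $0\in K$, and let $\zeta$ be a smooth map from a neighborhood of $K$ to $\R^m$ such that $\partial_j(q\circ\zeta)=(D_jq)\circ\zeta$ for all $j$ and all polynomials $q$. Then every $f=\sum_ic_iG_i\circ\zeta$ with $c_i\in\R$ satisfies
\[
\sup_K|\partial^\alpha f|\le C\|f\|_N\quad\text{for every }\alpha.
\]
For given $D_j$ and $G_i$, the constant $C$ depends only on $\alpha$, $K$ and a bound for $|\zeta|$ on $K$.
\end{lemma}

The lemma applies to $\cN_r$ with $\zeta=(w_i,y_i)_{i\in[r]}$, where $y_i=\sigma(w_i\cdot x+b_i)$, and with
\[
D_jw_i=0,\qquad D_jy_i=w_{ij}y_i(1-y_i),\qquad G=(1,y_1,\ldots,y_r).
\]
We denote the resulting integer by $N(r,d)$. Since $0<y_i<1$, the constants depend on a bound for the inner weights, but not on the biases or output weights.

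The second lemma excludes cancellation between leading terms. Parallel parameters must be allowed here, so we use the poles of $\sigma$, as in \cite{ASM}.

\begin{lemma}\label{L:indep}
Let $\theta_1,\ldots,\theta_J$ be distinct and positive. If $\sum_jS_{P_j,\theta_j}$ agrees with an exponential polynomial on a nonempty open set, then all $P_j$ vanish.
\end{lemma}

\subsection{Saturated neurons and bounded inner weights}

The next lemma accounts for interactions such as \eqref{E:resonance}. Only finitely many harmonics matter, however large the output weights are.

\begin{lemma}\label{L:tail}
Let $\ell_{ik}(x)=(n_i\omega_k+u_{ik})\cdot x+b_{ik}$ for $i\in[r]$, with positive integers $n_i$, arbitrary $\omega_k\in\R^d$ and bounded $u_{ik}$. Suppose that $\ell_{ik}\to-\infty$ locally uniformly on an open set $O$. Then for any $c_{ik}\in\R$, along a subsequence,
\[
\sum_{i=1}^rc_{ik}\sigma(\ell_{ik}(x))=\sum_{m\in I}M_{mk}\,e^{m\omega_k\cdot x}\big(\Gamma_m(x)+o(1)\big)\quad\text{on }O,
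\]
where $I$ is a finite set of positive integers and the $\Gamma_m$ are nonzero exponential polynomials. If all $u_{ik}\to0$, then the $\Gamma_m$ are polynomials.
\end{lemma}

Let $\bw_0(E)$ be the least $r$ such that $E$ is a locally uniform limit on $\R^d$ of NNs in $\cN_r$ with bounded inner weights.

\begin{proposition}\label{P:bounded}
Let $g_k\in\cN_r\setminus\{0\}$ have bounded inner weights. Along a subsequence, $g_k=M_k(\Gamma+o(1))$ on $\R^d$, where $\Gamma\ne0$ is real analytic. If $M_k$ is bounded, then a further subsequence converges locally uniformly to a function \eqref{E:logistic} with $h=0$ and $\sum_j\len(P_j)+\bw_0(E)\le r$.
\end{proposition}

\subsection{General case}

We now remove the bound on the inner weights.

\begin{theorem}\label{T:compact}
Every sequence in $\cN_r$ that is bounded in $L^1(\Omega)$ has a subsequence that converges, locally uniformly in $\Omega$ outside finitely many hyperplanes, to a function \eqref{E:logistic} with
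\[
\sum_{j=1}^J\len(P_j)+h+\bw_0(E)\le r.
\]
\end{theorem}

This applies to the iterates of any training method whose $L^p$ loss stays bounded. It remains to express $\bw(E)$ in finite terms. Define polynomials $p_n$ by $\sigma^{(n)}=p_n(\sigma)$.

\begin{proposition}\label{P:test}
Let $E=\sum_\xi Q_\xi e^{\xi\cdot x}$ and $R=\sum_\xi\len(Q_\xi)$. Then $\bw(E)=\bw_0(E)\le R$. For $r\le R$, we have $\bw(E)\le r$ if and only if there is a $W$ such that, for every $\varepsilon>0$, the inequalities
\begin{equation}\label{E:test}
\Big|\partial^\alpha E(0)-\sum_{i=1}^rc_i\,p_{|\alpha|}(y_i)\,w_i^\alpha\Big|<\varepsilon,\qquad1\le|\alpha|\le N(2R,d),
\end{equation}
have a solution with $c_i\in\R$, $0<y_i<1$ and $|w_i|\le W$.
\end{proposition}

The bound $R$ can be strict: in \eqref{E:resonance}, $R=3$ and two neurons suffice. The proof of Lemma \ref{L:jet} computes $N(r,d)$ by finitely many membership tests for polynomial modules. Hence both \eqref{E:len} and the criterion in Proposition \ref{P:test} are explicit first order formulas over the reals, and quantifier elimination decides them for algebraic data.

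\section{Discussions}\label{S:disc}

We have described all limits of shallow NNs of fixed width, for trainable activations and for the logistic activation. In the first model, new functions come from colliding directions and from a polynomial of degree at most $r-2$. In the second, they come from collisions, steps and exponential polynomials, and no neuron can be shared between these parts. We do not give closed formulas for $\len(P)$ or $\bw(E)$, and our tests for them are not claimed to be efficient.

Several questions remain. For softplus, SiLU and GELU, Theorem \ref{T:ridge} gives necessary conditions. However, saturated neurons then also contribute affine functions, so the count \eqref{E:additive} would have to be modified. The proof of Theorem \ref{T:ridge} uses the convexity of $\Omega$, and other domains may admit further limits. Finally, the closure of deep NNs of fixed size remains open.

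\appendix

\section{Proofs for Section \ref{S:ridge}}\label{A:ridge}

\subsection{Proof of Lemma \ref{L:collision}}

We have $P_\mu=\sum_{|\alpha|<m}\mu(u^\alpha)z^\alpha/\alpha!$, so the moments of order less than $m$ are $O(\|P_\mu\|)$. For a unit vector $v$ and $\nu\ge m$, the polynomial $(v\cdot u)^{\nu-m}\prod_i(v\cdot u-v\cdot u_i)$ vanishes at the atoms. Expanding it gives
\[
|\mu((v\cdot u)^\nu)|\le C\varepsilon\max_{\nu'<\nu}|\mu((v\cdot u)^{\nu'})|.
\]
The powers $(v\cdot u)^\nu$ span the forms of degree $\nu$. By induction, each moment of a fixed order $\nu\ge m$ is therefore $O(\varepsilon\|P_\mu\|)$.

Let $\Pi\varphi$ be the tensor product Hermite interpolant of $\varphi$ whose nodes in the $j$th variable are the $j$th coordinates of $u_1,\ldots,u_m$, counted with multiplicity. It has degree less than $m$ in each variable and agrees with $\varphi$ at the atoms. By Newton's formula and the integral formula for divided differences, its coefficient of $u^\alpha$, for $\alpha\in\{0,\ldots,m-1\}^n$, is $\partial^\alpha\varphi(0)/\alpha!+O(\varepsilon\|\varphi\|_{C^{mn}})$. Inserting the moment bounds into $\mu(\varphi)=\mu(\Pi\varphi)$ proves the estimate. \qed

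\subsection{Proof of Lemma \ref{L:elim}}

After a linear change of variables, the hyperplane in Definition \ref{D:deg} consists of the points $\xi=(1,\eta)$. We write $x=(t,y)$ and $a_j=(1,u_j)$. The symbols in $V_j$ then depend only on $y$ and have degree less than $m_j$.

(a) For $P\in V_j$, there are measures $\mu_k$ on the points tending to $a_j$ such that the polynomials $P_{\mu_k}$, formed after translation by $-a_j$, converge to $P$. By Lemma \ref{L:collision}, $\mu_k$ converges in the stated sense to the functional $\lambda$ with symbol $P$. The measures $q\mu_k$ live on the same points and converge to $q\lambda$. Their moments converge, so $P_{q\mu_k}$ tends to an element of $V_j$, which is the symbol of $q\lambda$ by Lemma \ref{L:collision}.

For a form $q$ of degree $n$, we have $q(\partial)(a\cdot x)^n=n!\,q(a)$. Consequently,
\begin{equation}\label{E:perp}
\text{each }q\in Z_n^\perp\text{ is a limit of forms }q_k\text{ of degree }n\text{ that vanish on }\cA_k.
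\end{equation}
Passing to the limit in $q_k\mu_k=0$ gives $q\lambda=0$.

(b) For smooth $g$, the value $\lambda[g](x)$ is $\lambda$ applied to $\xi\mapsto g(\xi\cdot x)$, and $q(\partial_x)g(\xi\cdot x)=q(\xi)g^{(n)}(\xi\cdot x)$. The identity extends to distributions by continuity.

(c) On the hyperplane, the forms of degree $n$ give all polynomials in $\eta$ of degree at most $n$. Let $\lambda=\sum_j\lambda_j$ with $\lambda_j\in\Lambda_j$ and, say, $\lambda_1\ne0$. Let $cy^\alpha$ be a nonzero term of maximal degree in the symbol of $\lambda_1$. For $j\ge2$, choose an affine function $L_j$ with $L_j(u_j)=0$ and $L_j(u_1)=1$. The polynomial
\[
\psi(\eta)=(\eta-u_1)^\alpha\prod_{j\ge2}L_j(\eta)^{m_j}
\]
has degree at most $r-1$. It satisfies $\lambda_j(\psi)=0$ for $j\ge2$ and $\lambda_1(\psi)=c\,\alpha!\ne0$. This proves the first claim. Thus the annihilator of $\Lambda$ has codimension $r$ among the forms of degree $n$. By (a) it contains $Z_n^\perp$, which has codimension $\dim Z_n\le r$. The two spaces coincide. \qed

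\subsection{Proof of Theorem \ref{T:ridge}}

\emph{(i) implies (ii).} We only use that some $F_k\in\cR_r$ converge to $F$ as distributions. By merging parallel directions, absorbing constants and adding zero profiles, we may assume that $F_k$ has $r$ pairwise non-parallel unit directions. Along a subsequence they converge. Choose a vector $e$ that is orthogonal to none of the limits, and rescale the directions so that $e\cdot a_{ik}=1$. By the compactness of Grassmannians, a further subsequence is a degeneration. For $q\in Z_n^\perp$, take $q_k$ as in \eqref{E:perp}. Then $q_k(\partial)F_k=0$, and hence $q(\partial)F=0$.

\emph{(iii) implies (ii).} Let $q\in Z_n^\perp$. By Lemma \ref{L:elim}(a) and (b), $q(\partial)$ annihilates the $g$-polynomials in \eqref{E:ridge}, even for distributional profiles. Each homogeneous part of $Q$ is a limit of combinations of powers of $a\cdot x$ with $a\in\cA_k$. These are annihilated by $q_k(\partial)$, so $q(\partial)Q=0$.

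\emph{(ii) implies (iii).} We use the coordinates of the preceding proof. By (ii) and Lemma \ref{L:elim}(c), there are unique $\Lambda$-valued distributions $U$ and $U^+$ on $\Omega$ such that $U(q)=q(\partial)F$ for all forms $q$ of degree $r-1$, and $U^+(q)=q(\partial)F$ for all forms $q$ of degree $r$. If $q$ has degree $r-1$, then $(\xi_\nu U^+)(q)=\partial_\nu U(q)$. Thus $\xi_\nu U^+=\partial_\nu U$ for $\nu\in[d]$. Since $\xi_1$ acts on $\Lambda$ as the identity, we obtain the first order system
\[
\partial_{y_\nu}U=\eta_\nu\,\partial_tU,\qquad\nu\in[d-1].
\]
Let $U_j$ be the component of $U$ in $\Lambda_j$. In the coordinates $(s,y)$, where $s=a_j\cdot x=t+u_j\cdot y$, it satisfies
\[
\partial_{y_\nu}U_j=(\eta_\nu-u_{j\nu})\,\partial_sU_j.
\]
The operators $\eta_\nu-u_{j\nu}$ commute and are nilpotent on $\Lambda_j$. Hence $\mathcal T=\exp(y\cdot(\eta-u_j)\partial_s)$ and its inverse are finite sums, and $\mathcal T^{-1}U_j$ has zero derivatives in $y$. The slices of $\Omega$ with $s$ fixed are connected, so $\mathcal T^{-1}U_j$ depends on $s$ alone. If $\lambda_{jl}\in\Lambda_j$ has the symbol $P_{jl}$, we can therefore write
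\[
U_j=\mathcal T\sum_{l=1}^{m_j}\lambda_{jl}\,g_{jl}^{(r-1)}(s)
\]
with distributions $g_{jl}$ on the interval $a_j\cdot\Omega$. A functional in $\Lambda_j$ with symbol $P$ maps $(y\cdot(\eta-u_j))^n/n!$ to $P^{[n]}(y)$. Thus, for every form $q$ of degree $r-1$,
\[
q(\partial)F=U(q)=\sum_{j,l}(q\lambda_{jl})[g_{jl}^{(r-1)}]=q(\partial)\sum_{j,l}\lambda_{jl}[g_{jl}].
\]
It follows that $Q=F-\sum_{j,l}\lambda_{jl}[g_{jl}]$ is a polynomial of degree at most $r-2$. It satisfies the equations in (ii), because $F$ and the $g$-polynomials do. The constant term of $q(\partial)Q=0$, for $q\in Z_n^\perp$, gives $Q^{[n]}\in Z_n$.

The regularity of the profiles follows by an averaging argument that is standard for functional equations \cite{Jarai}. Fix $j$ and write $P_{jl}=\sum_\alpha P_{jl,\alpha}y^\alpha$. In the coordinates $(s,y)$, the $j$th cluster equals $\sum_\alpha y^\alpha h_\alpha^{(|\alpha|)}(s)$ with $h_\alpha=\sum_lP_{jl,\alpha}g_{jl}$. Given $(s_0,y_0)\in\Omega$ and $|\alpha|<r$, choose a test function $\chi$ supported near $y_0$ with $\int y^\beta\chi\,dy=\delta_{\alpha\beta}$ for $|\beta|<r$. Every term of another cluster is a polynomial in $y$ times a distribution of $s+v\cdot y$ with $v\ne0$. Its integral against $\chi$ is a convolution with a test function, and hence is smooth in $s$. Therefore
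\[
h_\alpha^{(|\alpha|)}(s)-\int F(s,y)\chi(y)\,dy
\]
is smooth near $s_0$. So $h_\alpha$ is continuous, locally in $L^p$, or smooth whenever $F$ is. Since the $P_{jl}$ are linearly independent, each $g_{jl}$ is a linear combination of the $h_\alpha$ and has the same property.

\emph{(ii) implies (i).} The equations are homogeneous with constant coefficients, so they are preserved by dilation about a point of $\Omega$ and by mollification. Thus $F$ is a limit in $X$ of solutions that are smooth on bounded convex open neighborhoods of $\overline\Omega$, and it suffices to treat such a solution. By the previous step, it has the form \eqref{E:ridge} with profiles that are smooth near $a_j\cdot\overline\Omega$. After a cutoff, they are smooth on $\R$. By Lemma \ref{L:elim}(a), each $\lambda_{jl}[g_{jl}]$ is a uniform limit on $\overline\Omega$ of combinations of the functions $g_{jl}(a\cdot x)$ with $a\in\cA_k$. Likewise, each $Q^{[n]}$ is a limit of combinations of $(a\cdot x)^n$ with $a\in\cA_k$. All these approximations use the same $r$ directions, so their sum lies in $\cR_r$. \qed

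\section{Proofs for Section \ref{S:logistic}}\label{A:logistic}

We shall use two elementary facts.
\begin{itemize}
\item[(F1)] Suppose that finitely many sequences have the form $M_{\nu k}(\Gamma_\nu+o(1))$ with linearly independent continuous $\Gamma_\nu$. Along a subsequence, their sum is $M_k(\Gamma+o(1))$, where $M_k=\max_\nu M_{\nu k}$ and $\Gamma$ is a nonzero combination of the $\Gamma_\nu$. To see this, let all the ratios $M_{\nu k}/M_k$ converge.
\item[(F2)] Let $L_k$ be affine functions with $\|L_k\|\to\infty$. Along a subsequence, $L_k/\|L_k\|$ tends to an affine function $L^\infty\ne0$. Then $L_k\to\pm\infty$ locally uniformly on $\{\pm L^\infty>0\}$.
\end{itemize}

\subsection{Proof of Lemma \ref{L:jet}}

Let $\mathfrak M_\nu$ be the submodule of $\R[\zeta]^r$ generated by the vectors obtained from $G=(G_1,\ldots,G_r)$ by applying at most $\nu$ of the derivations. By Hilbert's basis theorem, there is a first $N$ with $\mathfrak M_{N+1}=\mathfrak M_N$. The Leibniz rule gives $D_j\mathfrak M_N\subset\mathfrak M_N$, so $\mathfrak M_\nu=\mathfrak M_N$ for all $\nu\ge N$. Composing with $\zeta$ and taking the inner product with $(c_i)$, we obtain
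\[
\partial^\alpha f=\sum_{|\beta|\le N}q_{\alpha\beta}(\zeta)\,\partial^\beta f,
\]
where the polynomials $q_{\alpha\beta}$ depend neither on $(c_i)$ nor on the map $\zeta$. In particular, the vector $\mathbf f=(\partial^\beta f)_{|\beta|\le N}$ satisfies $|\nabla\mathbf f|\le C|\mathbf f|$ on $K$. Gronwall's inequality along segments from $0$ gives $|\mathbf f|\le C\|f\|_N$ on $K$. The displayed identity then bounds every derivative. \qed

\subsection{Proof of Lemma \ref{L:indep}}

By analyticity, the identity holds on $\R^d$. Suppose that $J\ge1$ after the zero symbols have been discarded. Let $\ell_j(x)=w_j\cdot x+b_j$, and assume that $|w_1|$ is maximal. With $n=\deg P_1$, the polynomial $q(x)=P_1^{[n]}(x,1)$ is nonzero. Choose $v$ with $w_j\cdot v\ne0$ for all $j$. Then choose $x_0$ with $q(x_0)\ne0$ such that the line $x_0+\R v$ meets distinct hyperplanes $\{\ell_j=0\}$ in distinct points. On this line, the identity extends to an identity of meromorphic functions of $t\in\mathbb C$, one side of which is entire.

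The poles of $\sigma$ are simple and lie at the odd multiples of $\pi\mathrm i$. For an odd prime $m$, define $t_m$ by $\ell_1(x_0+t_mv)=m\pi\mathrm i$. Suppose that the $j$th term, $j\ne1$, has a pole at $t_m$. Then both $\ell_1$ and $\ell_j$ vanish at $x_0+(\operatorname{Re}t_m)v$. Hence $\ell_j=\kappa\ell_1$ with $0<\kappa<1$, and $\kappa m$ is an integer. For each $j$, this can happen for at most one prime $m$. For all large primes, therefore, the other terms are regular at $t_m$, and $q(x_0+t_mv)\ne0$. The sum then has a pole of order $n+1$ at $t_m$, a contradiction. \qed

\subsection{Proof of Lemma \ref{L:tail}}

Put $\beta_k=\max_ib_{ik}/n_i$, and define
\[
Y_k(x)=e^{\omega_k\cdot x+\beta_k},\qquad\phi_{ik}(x)=e^{u_{ik}\cdot x+b_{ik}-n_i\beta_k}.
\]
Then $e^{\ell_{ik}}=Y_k^{n_i}\phi_{ik}$, and the $\phi_{ik}$ are positive and locally uniformly bounded. For an index $i$ that attains the maximum, $n_i\log Y_k=\ell_{ik}-u_{ik}\cdot x$. Hence $Y_k\to0$ locally uniformly on $O$. The sum in question equals $\Phi_k(Y_k(x),x)$, where
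\[
\Phi_k(Y,x)=\sum_ic_{ik}Y^{n_i}\phi_{ik}\rho_{ik},\qquad\rho_{ik}=\frac1{1+Y^{n_i}\phi_{ik}}.
\]
Regard $Y$ as an independent variable. We have
\[
\nabla_x\phi_{ik}=u_{ik}\phi_{ik},\qquad\nabla_x\rho_{ik}=-u_{ik}Y^{n_i}\phi_{ik}\rho_{ik}^2,\qquad\partial_Y\rho_{ik}=-n_iY^{n_i-1}\phi_{ik}\rho_{ik}^2.
\]
Thus $\zeta=(Y,u_{ik},\phi_{ik},\rho_{ik})_i$ solves a polynomial system that does not depend on $k$. It is bounded, uniformly in $k$, on $[0,1]\times B$ for every closed ball $B$ centered at $0$. Since $\Phi_k(0,x)=0$, Lemma \ref{L:jet} and Taylor's theorem give, on this set,
\begin{equation}\label{E:taylor}
\Phi_k(Y,x)=\sum_{m=1}^NY^m\Gamma_{mk}(x)+O\Big(Y^{N+1}\max_{m\in[N]}\|\Gamma_{mk}\|_N\Big).
\end{equation}
Here $N\ge1$ is independent of $k$ and $B$, and $\Gamma_{mk}$ is a combination of the exponentials $e^{(m/n_i)u_{ik}\cdot x}$ with $n_i\mid m$.

Let the $u_{ik}$ converge, and group the frequencies of $\Gamma_{mk}$ by their limits. By Lemma \ref{L:collision}, applied to $u\mapsto e^{u\cdot x}$ and its derivatives in $x$, a nonzero group with limit $v$ has the form $M_k(P(x)e^{v\cdot x}+o(1))$ along a subsequence. Here $P\ne0$, and all derivatives of the error tend to zero as well. By (F1), each $\Gamma_{mk}$ either vanishes or equals $M_{mk}(\Gamma_m+o(1))$ in the same sense, with $\Gamma_m$ as in the statement. In particular, $\|\Gamma_{mk}\|_N\le CM_{mk}$.

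If all $\Gamma_{mk}$ vanish, so does $\Phi_k$, and we take $I=\emptyset$. Otherwise, let $m_*$ be an index with the largest amplitude along a subsequence. Since $m_*\le N$, the remainder in \eqref{E:taylor} at $Y=Y_k(x)$ is $o(M_{m_*k}Y_k^{m_*})$. It can thus be included in the error of that term. Absorbing the factors $e^{m\beta_k}$ into the amplitudes completes the proof. \qed

\subsection{Proof of Proposition \ref{P:bounded}}

Along a subsequence, the inner weights converge and the biases converge in $[-\infty,\infty]$. After reversing signs, every neuron is of one of the following three kinds.

\emph{Regular neurons}, whose parameter tends to a positive $\theta_j\in\R^{d+1}$. We group them by the limit. Apply Lemma \ref{L:collision} to $u\mapsto\sigma((\theta_j+u)\cdot(x,1))$, and let the normalized symbols converge. Then a nonzero group of $m_j$ neurons equals $M_{jk}(S_{P_j,\theta_j}+o(1))$ with $\|P_j\|=1$, and $\len(P_j)\le m_j$ by \eqref{E:len}.

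\emph{Saturated neurons}, with $w_{ik}\to w_i\ne0$ and $b_{ik}\to-\infty$. We put two of them in the same class if their limits $w_i$ are positive rational multiples of each other. Within a class, $w_{ik}=n_i\omega+u_{ik}$ with positive integers $n_i$, a fixed $\omega\ne0$ and $u_{ik}\to0$. By Lemma \ref{L:tail} with $O=\R^d$, the class is a finite sum of terms $M_{mk}(Q_m(x)e^{m\omega\cdot x}+o(1))$ with polynomials $Q_m\ne0$. The frequencies $m\omega$ from all classes are distinct and nonzero.

\emph{Flat neurons}, with $|w_{ik}|\le\varepsilon_k$ for some $0<\varepsilon_k\to0$. Together with the constant term, they form a function $H_k(\varepsilon_kx)$, where $H_k\in\cN_r$ has inner weights of norm at most one. Let $N=N(r,d)$. The Taylor polynomial of degree $N$ of $H_k(\varepsilon_kx)$ has norm at least $c\,\varepsilon_k^N\|H_k\|_N$. By Lemma \ref{L:jet}, the remainder is $O(\varepsilon_k^{N+1}\|H_k\|_N)$ on compact sets. Hence this group vanishes or equals $M_{0k}(Q_0+o(1))$ with a polynomial $Q_0\ne0$.

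By Lemma \ref{L:indep}, all the leading functions found above are linearly independent. The first claim follows from (F1), with $M_k$ the largest amplitude. If $M_k$ is bounded, we let all the amplitudes converge. Each regular group then tends to a multiple of $S_{P_j,\theta_j}$, whose symbol has length at most $m_j$. The other $r-\sum_jm_j$ neurons and the constant term tend to an exponential polynomial $E$, so that $\bw_0(E)\le r-\sum_jm_j$. \qed

\subsection{Proof of Theorem \ref{T:compact}}

Let $f_k$ be the sequence. Along a subsequence, each inner weight is bounded or tends to infinity in norm. Call the neurons of the second kind \emph{steep}, and let $r_1$ be their number. Let $g_k\in\cN_{r-r_1}$ be the rest of $f_k$. Apply (F2) to the arguments $\ell_{ik}$ of the steep neurons. The zero sets of the limits $\ell_i^\infty$ cut $\Omega$ into finitely many open convex cells.

\emph{Step 1: expansion on a cell.} Fix a cell $O$, and reverse the sign of each steep neuron with $\ell_i^\infty>0$ on $O$. This gives
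\[
f_k=g_k+\kappa_{O,k}+\tau_k,\qquad\kappa_{O,k}=\sum_{i:\ \ell_i^\infty>0\text{ on }O}c_{ik},
\]
where $\tau_k$ is a combination of steep neurons whose arguments tend to $-\infty$ locally uniformly on $O$. Denote their inner weights again by $w_{ik}$. By a diagonal argument, $|nw_{ik}-n'w_{i'k}|$ converges in $[0,\infty]$ for all $i,i'$ and all positive integers $n,n'$. Call $i$ and $i'$ equivalent if one of these limits is finite. This is an equivalence relation. Within a class, $w_{ik}=n_i\omega_k+O(1)$ with positive integers $n_i$, where $\omega_k$ is one of the weights of the class divided by a fixed positive integer.

Apply Lemma \ref{L:tail} to each class, and Proposition \ref{P:bounded} to $g_k+\kappa_{O,k}$. We obtain a finite expansion
\[
f_k=\sum_\nu e^{L_{\nu k}}\big(\Gamma_\nu+o(1)\big)\quad\text{on }O,
\]
with affine $L_{\nu k}$ and nonzero real analytic $\Gamma_\nu$. The term that represents $g_k+\kappa_{O,k}$, if present, has $\nabla L_{\nu k}=0$. The other gradients have the form $m\omega_k$ and tend to infinity in norm. By the definition of the classes, $|\nabla L_{\nu k}-\nabla L_{\nu'k}|\to\infty$ for $\nu\ne\nu'$.

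\emph{Step 2: the terms cannot cancel.} Apply (F2) to all the differences $L_{\nu k}-L_{\nu'k}$. Let $x_0\in O$ avoid the resulting hyperplanes and the zero sets of the $\Gamma_\nu$. Such points are dense in $O$. On a small ball $B$ centered at $x_0$, one index $\nu_*$ satisfies $L_{\nu_*k}-L_{\nu k}\to+\infty$ uniformly for all $\nu\ne\nu_*$. Hence $|f_k|\ge c\,e^{L_{\nu_*k}}$ on $B$ for large $k$, with $c>0$. By Jensen's inequality,
\[
c\,|B|\,e^{L_{\nu_*k}(x_0)}\le c\int_Be^{L_{\nu_*k}}\,dx\le\|f_k\|_{L^1(\Omega)}.
\]
So all $L_{\nu k}(x_0)$ are bounded above. Every compact subset of $O$ lies in the convex hull of finitely many such points. Thus the $L_{\nu k}$ are bounded above on compact subsets of $O$.

Let $K\subset O$ be compact, and let its closed $\delta$-neighborhood lie in $O$. The bound on this neighborhood gives $L_{\nu k}\le C-\delta|\nabla L_{\nu k}|$ on $K$. It follows that $\tau_k\to0$ locally uniformly on $O$. Moreover, the amplitude of $g_k+\kappa_{O,k}$ is bounded. By Proposition \ref{P:bounded}, this sequence converges locally uniformly on $\R^d$ along a subsequence.

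\emph{Step 3: assembling the cells.} Repeat the argument for each cell, and fix one cell $O_0$. The limit of $g_k+\kappa_{O_0,k}$ is $\sum_jS_{P_j,\theta_j}+E$ with $\sum_j\len(P_j)+\bw_0(E)\le r-r_1$. Since $g_k+\kappa_{O,k}$ converges for every $O$, so does $\kappa_{O,k}-\kappa_{O_0,k}$. This number is the value on $O$ of
\[
\sum_{i\text{ steep}}c_{ik}\one_{\{\ell_i^\infty>0\}}-\kappa_{O_0,k}.
\]
These step functions lie in a fixed finite-dimensional space. Their limit is therefore a constant plus a combination of at most $r_1$ indicators of half-spaces. We orient the half-spaces positively, merge equal ones, and discard those whose boundary misses $\Omega$ or whose coefficient is zero. All constants are added to $E$, which does not change $\bw_0(E)$. This gives \eqref{E:logistic} with $h\le r_1$. \qed

\subsection{Proof of Theorem \ref{T:logistic} and Proposition \ref{P:test}}

\emph{Uniqueness.} Two representations \eqref{E:logistic} of the same function have the same jumps across hyperplanes, and hence the same step terms. The remaining terms agree by Lemma \ref{L:indep}. If $F$ is continuous, there are no jumps, so $h=0$.

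\emph{Exponential polynomials.} By \eqref{E:len} and Lemma \ref{L:collision}, $Q_\xi e^{\xi\cdot x}$ is a limit of combinations of $\len(Q_\xi)$ exponentials with frequencies near $\xi$. Moreover, $e^{-b}\sigma(w\cdot x+b)\to e^{w\cdot x}$ as $b\to-\infty$. Both limits are locally uniform with all derivatives. So there are $E_k\in\cN_R$ with bounded inner weights that converge to $E$ in this sense. Hence $\bw(E)\le\bw_0(E)\le R$. Conversely, suppose that NNs in $\cN_r$ converge to $E$ in $X$. Then Theorem \ref{T:compact} and uniqueness give $\bw_0(E)\le r$. Thus $\bw(E)=\bw_0(E)$ for every choice of $X$.

\emph{The formula \eqref{E:additive}.} By \eqref{E:len} and Lemma \ref{L:collision}, $S_{P,\theta}$ is a locally uniform limit of NNs with $\len(P)$ neurons. Also $\sigma(k\ell_l)\to\one_{\{\ell_l>0\}}$ in $L^p(\Omega)$. Adding the approximations shows that every $F\in X$ of the form \eqref{E:logistic} has border width at most the right-hand side of \eqref{E:additive}. Conversely, if $f_k\in\cN_r$ converge to $F$ in $X$, then they converge in $L^1(\Omega)$. By Theorem \ref{T:compact}, $F$ has the form \eqref{E:logistic}, and the right-hand side of \eqref{E:additive} is at most $r$. This proves Theorem \ref{T:logistic}.

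\emph{The finite test.} Let $r\le R$ and $N=N(2R,d)$. With $y_i=\sigma(b_i)$, the sum in \eqref{E:test} is the derivative $\partial^\alpha$ at $0$ of an NN in $\cN_r$, and its value at $0$ can be adjusted by $c_0$. Thus the criterion says that $\|f_k-E\|_N\to0$ for some $f_k\in\cN_r$ with bounded inner weights.

For any $f_k\in\cN_r$ with bounded inner weights, the differences $v_k=f_k-E_k$ lie in $\cN_{2R}$ and also have bounded inner weights. If $\|v_k\|_N\to0$, then $v_k\to0$ locally uniformly by Lemma \ref{L:jet}. Conversely, suppose that $v_k\to0$ locally uniformly while $\|v_k\|_N\ge c>0$ along a subsequence. By Lemma \ref{L:jet} and the Arzel\`a--Ascoli theorem, a subsequence of $v_k/\|v_k\|_N$ converges locally uniformly with all derivatives. Its limit $v$ vanishes identically and satisfies $\|v\|_N=1$, which is impossible. Hence the criterion is equivalent to $\bw_0(E)\le r$. \qed

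\subsection{Proof of Corollary \ref{C:best}}

A minimizing sequence in $\cN_r$ is bounded in $L^1(\Omega)$. By Theorems \ref{T:compact} and \ref{T:logistic}, a subsequence converges almost everywhere to some $F\in\overline{\cN_r}$. By Fatou's lemma, $F$ is a nearest point.

For $p>1$, a minimizing sequence in $\cR_r$ has a subsequence that converges weakly to some $F\in L^p(\Omega)$. The proof that (i) implies (ii) in Theorem \ref{T:ridge} uses only convergence as distributions. Thus $F$ satisfies (ii), and $F\in\overline{\cR_r}$. The weak lower semicontinuity of the norm completes the proof. \qed

\end{document}
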